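# LIPSCHITZIAN STABILITY AND EXPONENTIAL DECAY OF PERTURBATIONS FOR GENERALIZED EQUATIONS ON NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Mordukhovich's adjoint criterion for the Lipschitzian stability of generalized equations. The unknowns are placed at the nodes of a finite or countable graph of bounded degree and subexponential growth. Each node carries an arbitrary closed-graph multifunction. Neighboring nodes are coupled by uniformly Lipschitzian functions having a uniform strong approximation. If the adjoint equation and its limits at infinity have no nonzero bounded solutions, then the solution map is pseudo-Lipschitzian in every $\ell^q$, $1\le q\le\infty$, and small perturbations admit responses that decay exponentially along the graph. Solutions need not be unique. The condition is also necessary for uniformly smooth couplings and ample parameterizations. The growth restriction cannot be weakened. We also find the sharp decay rate in terms of the $\ell^\infty$ modulus and the coupling constant.

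## 1. INTRODUCTION

We study systems of parametric *generalized equations*

$$0\in f_i(p,z)+Q_i(z_i),\qquad i\in I, \tag{1.1}$$

indexed by the nodes of a finite or countable graph $I$. Here $z=(z_i)$ and $p=(p_i)$, with $z_i\in\mathbb R^n$ and $p_i\in\mathbb R^k$. The multifunctions $Q_i:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graphs, and $f_i$ involves only the variables at $i$ and at its neighbors. Discretized variational inequalities and optimality systems of multistage programs are of this type. The object of interest is the *solution map*

$$\Sigma(p):=\{z:\ z\text{ satisfies (1.1)}\}. \tag{1.2}$$

For a single node, Mordukhovich [8, Theorems 5.1 and 6.1] proved that $\Sigma$ is pseudo-Lipschitzian if the *adjoint generalized equation*

$$0\in D_z^*f(\bar p,\bar z)(y)+D^*Q(\bar z,-f(\bar p,\bar z))(y) \tag{1.3}$$

has no solution $y\ne0$. This applies to Lipschitzian $f$ with a strong approximation in the sense of Robinson [13]. He also obtained necessity for smooth $f$ under rank conditions on the parameterization, and local uniqueness under monotonicity.

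Later work in finite dimensions treated poorer parameterizations [6]. It also derived Robinson's strong regularity [12] without monotonicity, for polyhedral sets [5] and recently for $C^2$-cone reducible sets [7]. The coderivative characterization extends to Asplund spaces [9, Chapter 4], a class that excludes $\ell^1$ and $\ell^\infty$.

For a large system these results leave two questions. A Euclidean estimate controls the largest error only up to a factor that grows with the number of nodes. Can this factor be removed? And must a perturbation at one node be felt at distant nodes?

For linear operators the answers are known. Inverses of band matrices decay exponentially [2, 3], and lower bounds for localized matrices do not depend on the exponent $q$ [1, 17]. The behavior at infinity is described by limit operators [11, 15]. Results for differentiable strictly monotone maps appear in [16]. The closest results in optimization are those of Na and Anitescu [10] and of Shin, Anitescu, and Zavala [14]. The latter paper proves exponential decay for the locally unique primal-dual solution of a smooth graph-structured program, under the strong second order sufficient condition and linear independence of the active gradients.

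We answer both questions for (1.1) on graphs of bounded degree and subexponential growth, with *arbitrary* closed-graph $Q_i$, *nonsmooth* couplings, and *multivalued* solution maps. Under hypotheses (H1)–(H3) of §2, an adjoint condition yields the following. For $p,p'$ uniformly close to $\bar p$ and $z\in\Sigma(p)$ uniformly close to $\bar z$, there is $z'\in\Sigma(p')$ with

$$|z_i'-z_i|\le C\sup_j\lambda^{d(i,j)}|p'_j-p_j|\qquad\text{for all }i\in I, \tag{1.4}$$

where $\lambda<1$ and $d$ is the graph distance. For one node the condition is that of (1.3), and (1.4) is the conclusion of [8].

The linear theory relies on multiplying a solution by a slowly varying weight. This is impossible on the nonconvex graph of $Q_i$, and it does not suit a nonsmooth coupling. Instead we lift a segment of perturbations to a path of solutions and *stop the path at a different time at each node*. The passage to limits at infinity is adapted from [11, 15], and our successive corrections follow the usual Lyusternik–Graves scheme.

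Section 2 contains the background and the assumptions. In §3 we prove the decay estimate and the independence of $q$, using no derivatives. Section 4 treats the adjoint condition and the necessity of the growth restriction. The main theorem for (1.1) is in §5. In §6 we obtain local uniqueness for monotone systems and for translation-invariant polyhedral variational inequalities.

The Euclidean norm is $|\cdot|$. For a family $w=(w_i)$, the symbol $\|w\|_q$ is the $\ell^q$ norm of $(|w_i|)$. The degrees of $I$ are always assumed bounded. We write $j\sim i$ when $d(i,j)\le1$, so that $i\sim i$. Distinct components are at distance $\infty$. The closed ball in $I$ is $B(c,r)$, and

$$\beta(r):=\max_c\#B(c,r).$$

The graph has *subexponential growth* if $\beta(r)^{1/r}\to1$. Finite graphs and all subgraphs of $\mathbb Z^s$ have this property.

## 2. GENERALIZED DIFFERENTIATION AND BASIC ASSUMPTIONS

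For a closed set $\Omega$ in a Euclidean space, the Fréchet normal cone $\widehat N(x|\Omega)$ consists of all $\eta$ with $\langle\eta,x'-x\rangle\le o(|x'-x|)$ for $x'\in\Omega$. The normal cone $N(x|\Omega)$ consists of the limits of Fréchet normals at points tending to $x$. The *coderivative* of a closed-graph multifunction $Q$ at $x\in\operatorname{gph}Q$ is

$$D^*Q(x)(y):=\{u:(u,-y)\in N(x|\operatorname{gph}Q)\}.$$

The corresponding subdifferential is denoted by $\partial$. We need the following standard facts; see [8, §2] and [9].

**Proposition 2.1.** *In finite dimensions:*

(i) *The mapping $(x,y)\mapsto D^*Q(x)(y)$ has closed graph. The normal cone to a product is the product of the normal cones.*

(ii) *If $h$ has Lipschitz constant $l$, then $D^*h(x)(y)=\partial\langle y,h\rangle(x)$, and its elements have norm at most $l|y|$. For Lipschitzian real-valued $\varphi$, the set $\partial(\varphi\circ h)(x)$ lies in the union of $D^*h(x)(y)$ over $y\in\partial\varphi(h(x))$.*

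(iii) *If $x$ minimizes a finite sum of Lipschitzian functions $\varphi_s$ over a closed set $\Omega$, then $0\in\sum_s\partial\varphi_s(x)+N(x|\Omega)$.*

Fix $\bar z\in\Sigma(\bar p)$ and put $g:=f(\bar p,\cdot)$. The following hypotheses hold throughout.

**(H1)** Every set $\Omega_i:=\operatorname{gph}Q_i$ is closed.

**(H2)** There is $l\ge1$ such that, for all $i$ and on an $\ell^\infty$ neighborhood of $(\bar p,\bar z)$,

$$|f_i(p,z)-f_i(p',z')|\le l\max_{j\sim i}\big(|p_j-p_j'|+|z_j-z_j'|\big).$$

**(H3)** For each $\varepsilon>0$ there is an $\ell^\infty$ neighborhood of $(\bar p,\bar z)$ on which, for all $i$,

$$\big|[f_i(p,z)-g_i(z)]-[f_i(p,z')-g_i(z')]\big|\le\varepsilon\max_{j\sim i}|z_j-z_j'|.$$

Hypothesis (H3) is the strong approximation assumption of [8, Theorem 6.1], taken uniformly in $i$. It is automatic when $f(p,z)=g(z)+h(p)$.

We call $g$ *uniformly smooth* if there are matrices $A_{ij}$, $j\sim i$, with the following property. For each $\varepsilon>0$, on some $\ell^\infty$ neighborhood of $\bar z$ and for all $i$,

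$$\Big|g_i(z)-g_i(z')-\sum_{j\sim i}A_{ij}(z_j-z_j')\Big|\le\varepsilon\max_{j\sim i}|z_j-z_j'|. \tag{2.1}$$

This is assumed only where stated.

All our assertions are local. Projecting each $z_j$ onto a small ball about $\bar z_j$, we may therefore suppose that $g$ satisfies its Lipschitz estimate everywhere. Put

$$x_i:=(z_i,v_i),\qquad \Omega:=\prod_i\Omega_i,\qquad F(x):=g(z)+v,\qquad \bar x:=(\bar z,-g(\bar z)).$$

Then $\bar x\in\Omega$ and $F(\bar x)=0$. With $L:=(l+1)\beta(1)$ we have

$$|F_i(x)-F_i(x')|\le(l+1)\max_{j\sim i}|x_j-x_j'|,\qquad \|F(x)-F(x')\|_q\le L\|x-x'\|_q. \tag{2.2}$$

The map $\Sigma$ is *pseudo-Lipschitzian in $\ell^q$* with modulus $\kappa>0$ if the following holds whenever $\|p-\bar p\|_q$, $\|p'-\bar p\|_q$, and $\|z-\bar z\|_q$ are small: for $z\in\Sigma(p)$ there is $z'\in\Sigma(p')$ with $\|z'-z\|_q\le\kappa\|p'-p\|_q$.

## 3. LIPSCHITZIAN PROPERTIES UNDER CANONICAL PERTURBATIONS

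We first consider the map

$$\Gamma(w):=\{z:\ w_i\in g_i(z)+Q_i(z_i)\text{ for all }i\}.$$

One has $z\in\Gamma(w)$ exactly when $x=(z,w-g(z))$ belongs to $\Omega$. Hence $\Gamma$ is pseudo-Lipschitzian in $\ell^q$ around $(0,\bar z)$ with modulus $\kappa$ if and only if the following holds for some $\delta>0$.

**(P$_q$)** If $x\in\Omega$, $\|x-\bar x\|_q\le\delta$, and $\|w\|_q\le\delta$, then there is $x'\in\Omega$ with $F(x')=F(x)+w$ and $\|z'-z\|_q\le\kappa\|w\|_q$.

In this case $\|x'-x\|_q\le K\|w\|_q$, where $K:=1+(1+L)\kappa$.

For $0<\lambda<1$ let

$$(M_\lambda w)_i:=\sup_j\lambda^{d(i,j)}|w_j|.$$

By the triangle inequality, $\omega:=M_\lambda w$ satisfies

$$\lambda^{d(i,j)}\omega_j\le\omega_i\qquad\text{for all }i,j. \tag{3.1}$$

We compare (P$_q$) with the following *exponential decay property*.

**(E)** There are $C,\delta>0$ and $\lambda\in(0,1)$ such that, if $x\in\Omega$, $\|x-\bar x\|_\infty\le\delta$, and $\|w\|_\infty\le\delta$, then some $x'\in\Omega$ satisfies $F(x')=F(x)+w$ and $|x'_i-x_i|\le C(M_\lambda w)_i$ for all $i$.

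The first lemma is the familiar construction of Lipschitzian selections on an interval.

**Lemma 3.1.** *Assume* (P$_\infty$). *Let $x\in\Omega$, $\|e\|_\infty\le1$, and $\|x-\bar x\|_\infty+KT\le\delta$. Then there is a path $x(t)\in\Omega$, $0\le t\le T$, with $x(0)=x$ and*

$$F(x(t))=F(x)+te,\qquad \|z(t)-z(s)\|_\infty\le\kappa|t-s|,\qquad \|x(t)-x(s)\|_\infty\le K|t-s|.$$

*Proof.* Apply (P$_\infty$) successively $\nu$ times with $w=Te/\nu$. The resulting points stay within $\delta$ of $\bar x$. Their piecewise linear interpolation satisfies both Lipschitz estimates.

By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of these paths converges uniformly at each node. The limit lies in $\Omega$ because each $\Omega_i$ is closed. It satisfies the equation because each $F_i$ is a continuous function of finitely many nodes. $\square$

Let $a\ge0$ be a *coupling constant*, that is,

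$$|g_i(z)-g_i(z')|\le a\max_{j\sim i}|z_j-z'_j|\qquad\text{whenever }z_i=z_i'. \tag{3.2}$$

One may always take $a=l$. The next theorem needs no growth restriction.

**Theorem 3.2.** *Assume* (P$_\infty$) *with modulus $\kappa$, and let*

$$\frac{a\kappa}{1+a\kappa}<\lambda<1. \tag{3.3}$$

*Then* (E) *holds with this $\lambda$. Moreover, $x'$ can be chosen so that*

$$|z_i'-z_i|\le\frac{\kappa}{1-\theta}(M_\lambda w)_i,\qquad \theta:=a\kappa(\lambda^{-1}-1).$$

*Proof.* Condition (3.3) says that $\theta<1$. Put $\omega:=M_\lambda w$ and suppose that

$$\|x-\bar x\|_\infty+K(1-\theta)^{-1}\|w\|_\infty\le\delta. \tag{3.4}$$

By (3.1), $|\omega_j-\omega_i|\le(\lambda^{-1}-1)\omega_i$ for $j\sim i$.

Starting with $x^0=x$, we construct $x^\nu\in\Omega$ whose residuals $r^\nu:=F(x)+w-F(x^\nu)$ satisfy

$$|r_i^\nu|\le\theta^\nu\omega_i. \tag{3.5}$$

This holds for $\nu=0$. Given $x^\nu$, put $t_i:=\theta^\nu\omega_i$ and $e_i:=r^\nu_i/t_i$, with $e_i:=0$ if $t_i=0$. Let $x(t)$ be the path of Lemma 3.1 issuing from $x^\nu$, with $T=\theta^\nu\|w\|_\infty$. Define

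$$x^{\nu+1}_i:=x_i(t_i).$$

Since $\Omega$ is a product, $x^{\nu+1}\in\Omega$. Also

$$|z_i^{\nu+1}-z_i^\nu|\le\kappa\theta^\nu\omega_i,\qquad |x_i^{\nu+1}-x_i^\nu|\le K\theta^\nu\omega_i. \tag{3.6}$$

Together with (3.4), this permits the use of Lemma 3.1 at every step.

Fix $i$. The points $x^{\nu+1}$ and $x(t_i)$ have the same $i$th component, and $F_i(x(t_i))=F_i(x^\nu)+r^\nu_i$. Thus (3.2) gives

$$|r_i^{\nu+1}|=|F_i(x(t_i))-F_i(x^{\nu+1})|\le a\max_{j\sim i}|z_j(t_i)-z_j(t_j)|\le a\kappa\max_{j\sim i}|t_i-t_j|\le\theta^{\nu+1}\omega_i.$$

This proves (3.5). By (3.6) the sequence converges in $\ell^\infty$, and its limit has the required properties. $\square$

**Remark 3.3.** The range (3.3) is exact for all $a,\kappa>0$. Let $I=\{0,1,2,\dots\}$ be a path, let $Q_i\equiv\{0\}$, and put

$$g_i(z)=(a+\kappa^{-1})z_i-az_{i-1},\qquad z_{-1}:=0.$$

The Neumann series gives (P$_\infty$) with modulus $\kappa$. Take $\lambda=a\kappa/(1+a\kappa)$ and $w_i=\lambda^i$. Then $(M_\lambda w)_i=\lambda^i$, while the only solution is $z_i=(i+1)\lambda^i/(a+\kappa^{-1})$. So (E) fails for this $\lambda$ and for all smaller ones.

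We turn to finite $q$. The difficulty is that (P$_q$) applies only in an $\ell^q$ neighborhood, whereas (E) allows all nodes to be perturbed at once.

**Lemma 3.4.** *Assume* (P$_q$) *with $q<\infty$. There is an integer $R$, depending only on $q,K,L$, with the following property. Let $x\in\Omega$, let $w$ be supported at a node $c$, and let $\|x-\bar x\|_q+2K|w_c|\le\delta$. Then for each $\nu\ge1$ there is $x'\in\Omega$ such that $x'-x$ and $F(x)+w-F(x')$ are supported in $B(c,\nu R)$, and*

$$\|x'-x\|_q\le2K|w_c|,\qquad \|F(x)+w-F(x')\|_q\le2^{-\nu}|w_c|.$$

*Proof.* Choose an integer $h\ge(2LK)^q$ and put $R:=2h$. We describe one step for a perturbation $w$ supported in a ball $B(c,s)$.

Take the exact solution $\hat x$ given by (P$_q$). The $h$ sets

$$S_r:=\{j:\ d(c,j)\in\{r,r+1\}\},\qquad r=s+1,s+3,\dots,s+2h-1,$$

are disjoint. On one of them, $\hat x-x$ has $\ell^q$ norm at most $h^{-1/q}K\|w\|_q$. For that $r$, let $x^+$ equal $\hat x$ on $B(c,r)$ and $x$ elsewhere. Then $x^+\in\Omega$ and $\|x^+-x\|_q\le K\|w\|_q$.

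The residual $w^+:=F(x)+w-F(x^+)$ vanishes off $S_r$. At distance $r$ from $c$ it equals $F_i(\hat x)-F_i(x^+)$, and at distance $r+1$ it equals $F_i(x)-F_i(x^+)$. In either case, the two arguments differ only at those neighbors of $i$ that lie in $S_r$. By (2.2),

$$\|w^+\|_q\le Lh^{-1/q}K\|w\|_q\le\tfrac12\|w\|_q.$$

Both $x^+-x$ and $w^+$ are supported in $B(c,s+R)$. Now perform $\nu$ such steps, beginning with $s=0$. The total displacement is at most $2K|w_c|$, so (P$_q$) applies each time. $\square$

**Lemma 3.5.** *Let $I$ have subexponential growth and assume* (P$_q$) *with $q<\infty$. There are $K_1,\delta_1>0$, an integer $\rho_1$, and a map $\Phi(x,w)\in\Omega$, defined for $x\in\Omega$ and $\|x-\bar x\|_\infty+K_1\|w\|_\infty\le\delta_1$, such that*

$$\|\Phi(x,w)-x\|_\infty\le K_1\|w\|_\infty,\qquad \|F(\Phi(x,w))-F(x)-w\|_\infty\le\tfrac14\|w\|_\infty. \tag{3.7}$$

*The component $\Phi_i(x,w)$ depends only on the restrictions of $x$ and $w$ to $B(i,\rho_1)$.*

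*Proof.* By the growth assumption there is $\nu$ with $2^{-\nu}\beta(\nu R)\le1/4$. Put

$$\rho:=\nu R,\qquad K_1:=2K\beta(\rho),\qquad \delta_1:=\frac{\delta}{2\beta(\rho+2)}.$$

We first define a *correction at a node $c$*. Let $x\in\Omega$, $\|x-\bar x\|_\infty\le\delta_1$, and $2K|w_c|\le\delta/2$. Let $\tilde x$ equal $x$ on $B(c,\rho+2)$ and $\bar x$ elsewhere. Then $\|\tilde x-\bar x\|_q\le\delta/2$.

Apply Lemma 3.4 to $\tilde x$ and the perturbation $w_c$ placed at $c$. Fix one resulting point $\tilde x'$ for each triple $(c,\tilde x,w_c)$, and replace $x$ by $\tilde x'$ on $B(c,\rho)$.

Only the functions $F_i$ with $i\in B(c,\rho+1)$ can change, and their arguments lie in $B(c,\rho+2)$. So the increment of $F$ equals $F(\tilde x')-F(\tilde x)$. It is the vector $w_c$ placed at $c$, up to an error supported in $B(c,\rho)$ and bounded by $2^{-\nu}|w_c|$.

Next color $I$ greedily with $\beta(2\rho+2)$ colors, so that distinct nodes of one color are more than $2\rho+2$ apart. Take the colors in turn, and make the corrections at all nodes of the current color simultaneously, always using the original values $w_c$. Call the result $\Phi(x,w)$.

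Within one color, each $F_i$ is affected by at most one correction. The increments therefore add. At every stage the displacement at node $i$ is at most

$$2K\sum_{c\in B(i,\rho)}|w_c|\le K_1\|w\|_\infty,$$

so all the corrections are defined. The final error at $i$ is at most $2^{-\nu}\beta(\rho)\|w\|_\infty$. This proves (3.7).

Each color increases the range of dependence by at most $2\rho+2$. We may thus take $\rho_1:=(2\rho+2)\beta(2\rho+2)$. $\square$

**Theorem 3.6.** *Let $I$ have subexponential growth. The following are equivalent:*

(a) (P$_q$) *holds for some $q\in[1,\infty]$;*

(b) (P$_q$) *holds for all $q\in[1,\infty]$, with common constants;*

(c) (E) *holds.*

*The constants in* (b) *and* (c) *depend only on $l$, on a subexponential upper bound for $\beta$, and on the numbers $q,\kappa,\delta$ in* (a). *In particular, they do not depend on the number of nodes.*

*Proof.* Assume (a) with $q<\infty$. For $x$ near $\bar x$ and small $w$, both in $\ell^\infty$, put

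$$x^0:=x,\qquad x^{t+1}:=\Phi\big(x^t,F(x)+w-F(x^t)\big).$$

By (3.7), each step divides the residual by at least four, and the total displacement is at most $\frac43K_1\|w\|_\infty$. This gives (P$_\infty$). So (a) implies (P$_\infty$) in every case, and Theorem 3.2 gives (c).

Assume (c). The symmetric matrix $(\lambda^{d(i,j)})$ has row sums at most $\Lambda:=\sum_{r\ge0}\beta(r)\lambda^r<\infty$. Schur's test yields

$$\|M_\lambda w\|_q\le\Lambda\|w\|_q,\qquad 1\le q\le\infty. \tag{3.8}$$

Since $\|\cdot\|_\infty\le\|\cdot\|_q$, we obtain (b). Clearly (b) implies (a). The dependence of the constants is visible in the proofs above. $\square$

Thus any characterization of the pseudo-Lipschitzian property of $\Gamma$ in the Hilbert space $\ell^2$, such as those of [9, Chapter 4], also characterizes it in $\ell^1$ and $\ell^\infty$. This requires subexponential growth but no smoothness.

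## 4. ADJOINT GENERALIZED EQUATIONS

The *adjoint equation* of the network, for an unknown $y=(y_i)$, is

$$0\in\sum_{i\sim j}\xi^i_j+D^*Q_j(\bar x_j)(y_j),\qquad \xi^i=(\xi^i_j)_{j\sim i}\in D^*g_i(\bar z)(y_i). \tag{4.1}$$

Here $g_i$ is regarded as a function of the finitely many $z_j$ with $j\sim i$. For uniformly smooth $g$ one has $\xi^i_j=A_{ij}^*y_i$.

An infinite system may degenerate at infinity, as $g_i(z)=z_i/i$ does. We therefore also need the limits of (4.1).

A *limit network* is a connected graph $I'$ with a root $o$, together with isomorphisms of rooted balls

$$\iota_\nu:B_{I'}(o,\nu)\to B_I(c_\nu,\nu),\qquad \nu=1,2,\dots.$$

There are only finitely many types of rooted balls of each radius. By a diagonal argument, every sequence $(c_\nu)$ in $I$ has a subsequence that generates a limit network.

For $i\in I'$ and large $\nu$, the map $\iota_\nu$ identifies the neighbors of $i$ with those of $\iota_\nu i$. We define two multifunctions:

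- $\xi\in G_i(y)$ means that $(y,\xi)=\lim(y^\nu,\xi^\nu)$, where $\xi^\nu\in D^*g_{\iota_\nu i}(z^\nu)(y^\nu)$ and $\|z^\nu-\bar z\|_\infty\to0$.
- $u\in D_i(y)$ means that $(y,u)=\lim(y^\nu,u^\nu)$, where $u^\nu\in D^*Q_{\iota_\nu i}(x^\nu)(y^\nu)$ and $|x^\nu-\bar x_{\iota_\nu i}|\to0$.

The limits are taken along the whole sequence. The *limit adjoint equation* is

$$0\in\sum_{i\sim j}\xi_j^i+D_j(y_j),\qquad \xi^i\in G_i(y_i),\qquad i,j\in I'. \tag{4.2}$$

Our stability condition is the following.

**(A)** For every limit network, the only bounded solution $y$ of (4.2) is $y=0$.

**Theorem 4.1.** (i) *Condition* (A) *implies* (P$_1$).

(ii) *If $g$ is uniformly smooth, then* (P$_1$) *implies* (A).

*Proof.* (i) By a *$\tau$-solution* we mean families $x\in\Omega$, $y,y',\xi,u$ on $I$ such that

$$\|x-\bar x\|_\infty\le\tau,\qquad \max_i|y_i|=1,\qquad \|y'-y\|_\infty\le\tau,$$

$$\xi^i\in D^*g_i(z)(y_i),\qquad u_j\in D^*Q_j(x_j)(y_j'),\qquad \Big|\sum_{i\sim j}\xi^i_j+u_j\Big|\le\tau.$$

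Suppose that $1/\nu$-solutions exist for all $\nu$, and choose $c_\nu$ where the maximum is attained. Pass to a subsequence generating a limit network. By Proposition 2.1(ii), all the vectors $y_i,y_i',\xi^i,u_i$ are uniformly bounded. Along a further subsequence they converge at every node of $I'$. The limit is a bounded solution of (4.2) with $|y_o|=1$, contrary to (A). So we may fix $\tau>0$ for which no $\tau$-solution exists.

Let $x\in\Omega$, $\|x-\bar x\|_1\le\tau/2$, and $\|w\|_1\le\tau^2/2$. For a finite set $J\subset I$, let $J^+$ consist of $J$ and its neighbors. Minimize

$$\sum_{i\in J}|F_i(x')-F_i(x)-w_i|+\tau\sum_{j\in J^+}|x_j'-x_j|$$

over all $x'\in\Omega$ that equal $x$ off $J^+$. This finite-dimensional problem has a minimizer $x'$. Comparison with $x$ gives $\|x'-x\|_1\le\|w\|_1/\tau$, and hence $\|x'-\bar x\|_\infty\le\tau$.

Proposition 2.1 provides, for $i\in J$, subgradients $y_i$ of the Euclidean norm at the $i$th residual and vectors $\xi^i\in D^*g_i(z')(y_i)$. It also provides normals $(u_j,-y'_j)\in N(x'_j|\Omega_j)$ for $j\in J^+$. After all these families are extended by zero, they satisfy

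$$\Big|\Big(\sum_{i\sim j}\xi_j^i+u_j,\ y_j-y'_j\Big)\Big|\le\tau\qquad\text{for all }j.$$

Here $|y_i|\le1$, with equality if the $i$th residual is nonzero. Since there is no $\tau$-solution, all the residuals on $J$ vanish.

Let $J$ increase to $I$, and extract a subsequence of minimizers converging at each node. The limit $x'\in\Omega$ satisfies $F(x')=F(x)+w$. Fatou's lemma gives $\|x'-x\|_1\le\|w\|_1/\tau$.

(ii) Write $(A^*y)_j:=\sum_{i\sim j}A_{ij}^*y_i$. We first claim that

$$\|y\|_\infty\le2\kappa\|A^*y+u\|_\infty \tag{4.3}$$

whenever $y,u$ are finitely supported, $u_i\in D^*Q_i(x_i)(y_i)$ for all $i$, and $x$ lies in a sufficiently small open $\ell^1$ neighborhood of $\bar x$ in $\Omega$.

Choose the neighborhood so that (P$_1$) applies and (2.1) holds with $\kappa\varepsilon\beta(1)\le1/2$. Approximating at finitely many nodes, we may assume that each $(u_i,-y_i)$ is a Fréchet normal. We may also assume $y\neq0$.

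Take $c$ with $|y_c|=\|y\|_\infty$. Apply (P$_1$) to the perturbation $-ty_c/|y_c|$ placed at $c$, where $t\downarrow0$. Then $\|x'-x\|_1\le Kt$, and so

$$\langle y,v'-v\rangle\ge\langle u,z'-z\rangle-o(t).$$

Using (2.1), we get

$$-t\|y\|_\infty=\langle y,F(x')-F(x)\rangle\ge\langle A^*y+u,z'-z\rangle-\varepsilon\beta(1)\|y\|_\infty\|z'-z\|_1-o(t).$$

Since $\|z'-z\|_1\le\kappa t$, this proves (4.3).

Now let $y$ be a nonzero bounded solution of (4.2), and put $u_j:=-\sum_{i\sim j}\xi_j^i\in D_j(y_j)$. Normalize so that $\|y\|_\infty=1$, and choose $b\in I'$ with $|y_b|>1/2$. Fix an integer $r>8\kappa L$ and let $\chi_i:=\max\{0,1-d(b,i)/r\}$. Then

$$\Big|\sum_{i\sim j}\chi_i\xi_j^i+\chi_ju_j\Big|=\Big|\sum_{i\sim j}(\chi_i-\chi_j)\xi_j^i\Big|\le\frac Lr.$$

For $i\in B_{I'}(b,r)$, take sequences $x_i^\nu,y_i^\nu,u_i^\nu$ from the definition of $u_i\in D_i(y_i)$. At the node $\iota_\nu i$ of $I$, put

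$$(\tilde x,\tilde y,\tilde u):=(x_i^\nu,\chi_iy_i^\nu,\chi_iu_i^\nu).$$

At the remaining nodes use $(\bar x,0,0)$. Normal cones are cones, so the coderivative inclusions required in (4.3) hold. Also $\|\tilde x-\bar x\|_1\to0$, because $r$ is fixed.

Uniform smoothness and $\xi^i\in G_i(y_i)$ imply that $A^*_{\iota_\nu i,\iota_\nu j}y_i^\nu\to\xi_j^i$. For large $\nu$ we thus have

$$\|\tilde y\|_\infty>\tfrac12,\qquad \|A^*\tilde y+\tilde u\|_\infty<\frac{2L}{r}<\frac1{4\kappa}.$$

This contradicts (4.3). $\square$

Call the system *periodic* if there is a group of graph automorphisms $\pi$, with finitely many orbits, such that $Q_{\pi i}=Q_i$, $\bar z_{\pi i}=\bar z_i$, and $g_{\pi i}(z)=g_i(z\circ\pi)$. Every finite system is periodic.

**Corollary 4.2.** *For a periodic system,* (A) *holds if and only if* (4.1) *has no nonzero bounded solution. If, in addition, $g$ is uniformly smooth and $I$ has subexponential growth, this is equivalent to each of the properties in Theorem 3.6.*

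*Proof.* A constant sequence $c_\nu$ shows that a solution of (4.1), restricted to a component of $I$, solves a limit equation.

Conversely, consider any limit network. Composing $\iota_\nu$ with automorphisms from the group does not change $G_i$ or $D_i$. Passing to a subsequence can only enlarge them. We may therefore assume that $c_\nu$ is constant and that each $\iota_\nu i$ is eventually constant. This identifies $I'$ with a component of $I$. By Proposition 2.1(i), a solution of (4.2), extended by zero, solves (4.1).

The last assertion follows from Theorems 3.6 and 4.1. $\square$

**Example 4.3.** Consider on $\mathbb Z$, at the zero solution, the complementarity system

$$0\le z_i\ \perp\ bz_i-z_{i-1}-z_{i+1}+p_i\ge0.$$

By [8, Example 4.10], the set $D^*Q_i(0,0)(y_i)$ is $\{0\}$, $\mathbb R$, or $\mathbb R_-$ according as $y_i$ is positive, zero, or negative. If $b\le2$, then $y\equiv-1$ solves (4.1). If $b>2$, every bounded solution satisfies $b|y_i|\le2\|y\|_\infty$ and hence vanishes. Stability in any one $\ell^q$, and exponential decay, thus hold exactly when $b>2$.

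The growth restriction is necessary for the adjoint condition to govern stability in $\ell^\infty$.

**Proposition 4.4.** *Let $I$ be any graph of bounded degree that does not have subexponential growth. Then $I$ carries a scalar linear system satisfying* (A) *but not* (P$_\infty$), *and another satisfying* (P$_\infty$) *but not* (A).

*Proof.* Since $\beta$ is submultiplicative, there is $b>1$ with $\beta(r)\ge b^r$ for all $r$. Fix $b_1\in(1,b)$. We construct disjoint finite rooted trees $T_\nu\subset I$ of depth at most $r_\nu$, where $r_\nu\to\infty$ and $\#T_\nu\ge b_1^{r_\nu}$.

Suppose that $s$ nodes have already been used. Take a shortest-path spanning tree of a ball of radius $r$ having at least $b^r$ nodes. Deleting the used nodes leaves at most $1+s\beta(1)$ rooted trees, each of depth at most $r$. For large $r$, one of them has at least $b_1^r$ nodes.

Let $(Sz)_i$ be the sum of $z_j$ over the children $j$ of $i$, and let it be zero outside the trees. Choose $\theta\in(1/b_1,1)$. Put $g(z):=z-\theta Sz$ and $Q_i\equiv\{0\}$.

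The operator $S$ has norm at most one on $\ell^1$. So (P$_1$) holds, and Theorem 4.1(ii) gives (A). The system splits into finite invertible blocks. For $w$ equal to the indicator of $T_\nu$, the unique solution takes at the root the value

$$\sum_{j\in T_\nu}\theta^{\operatorname{depth}(j)}\ge(\theta b_1)^{r_\nu}\to\infty.$$

Thus (P$_\infty$) fails.

The transposed system is invertible on $\ell^\infty$. Its response to a unit perturbation at the root of $T_\nu$ has $\ell^1$ norm equal to the same sum. It therefore violates (P$_1$), and hence (A). $\square$

## 5. NONSMOOTH PARAMETRIC GENERALIZED EQUATIONS

We return to (1.1). Call the parameterization *ample in $\ell^q$* if there is $\mu>0$ with the following property. Whenever $\|p-\bar p\|_q$, $\|z-\bar z\|_q$, and $\|w\|_q$ are small, some $p'$ satisfies

$$f(p',z)=f(p,z)+w,\qquad \|p'-p\|_q\le\mu\|w\|_q.$$

This holds for $f(p,z)=g(z)\pm p$. By Graves' theorem, it also holds for finite systems with $f$ strictly differentiable and $\nabla_pf(\bar p,\bar z)$ surjective.

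**Theorem 5.1.** *Let $I$ have bounded degree and subexponential growth, and assume* (H1)–(H3). *Suppose that* (A) *holds or, more generally, that* (P$_q$) *holds for some $q$. Then there are $C,\delta>0$ and $\lambda\in(0,1)$ with the following properties.*

(i) *If $p,p'$ are within $\delta$ of $\bar p$ and $z\in\Sigma(p)$ is within $\delta$ of $\bar z$, all in $\ell^\infty$, then some $z'\in\Sigma(p')$ satisfies* (1.4).

(ii) *The map $\Sigma$ is pseudo-Lipschitzian in every $\ell^q$, $1\le q\le\infty$, with a common modulus.*

(iii) *There is a selection $\sigma(p)\in\Sigma(p)$, defined for $\|p-\bar p\|_\infty\le\delta$, such that $\|\sigma(p)-\bar z\|_\infty\le C\|p-\bar p\|_\infty$ and*

$$|\sigma_i(p)-\sigma_i(p')|\le C\lambda^r\qquad\text{whenever }p=p'\text{ on }B(i,r).$$

*Conversely, suppose that, for some $q$, the map $\Sigma$ is pseudo-Lipschitzian in $\ell^q$ and the parameterization is ample in $\ell^q$. Then* (P$_q$) *holds, and hence so do* (i)–(iii). *If $g$ is also uniformly smooth, then* (A) *holds.*

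*Proof.* By Theorems 4.1 and 3.6, both (E) and (P$_1$) hold. Let $C_0,\lambda$ be the constants in (E), and put $F^p(x):=f(p,z)+v$. The solutions of (1.1) are the $z$-components of the zeros of $F^p$ in $\Omega$. In both iterations below the total displacement is $O(\delta)$ in $\ell^\infty$. For small $\delta$, the iterates thus remain in the required neighborhoods.

(i) Use (H3) with $\varepsilon C_0/\lambda\le1/2$. Put

$$\omega:=M_\lambda(p'-p),\qquad x^0:=(z,-f(p,z)),\qquad s_t:=2^{-t}l/\lambda.$$

By (H2), $|F^{p'}_i(x^0)|\le s_0\omega_i$. Suppose that $|F_i^{p'}(x^t)|\le s_t\omega_i$ for all $i$. By (E) and (3.1), there is $x^{t+1}\in\Omega$ with

$$F(x^{t+1})=F(x^t)-F^{p'}(x^t),\qquad |x_i^{t+1}-x_i^t|\le C_0s_t\omega_i.$$

Then

$$F^{p'}(x^{t+1})=(F^{p'}-F)(x^{t+1})-(F^{p'}-F)(x^t).$$

By (H3) and (3.1), the $i$th component of this vector has norm at most $\varepsilon C_0s_t\omega_i/\lambda\le s_{t+1}\omega_i$. The sequence converges to a zero of $F^{p'}$, and (1.4) holds with $C=2C_0l/\lambda$.

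(ii) Combine (i) with (3.8).

(iii) Take $\Phi$ from Lemma 3.5, and use (H3) with $\varepsilon K_1\le1/4$. Define

$$x^0:=\bar x,\qquad x^{t+1}:=\Phi\big(x^t,-F^p(x^t)\big).$$

By (3.7) and (H3), each step at least halves $\|F^p(x^t)\|_\infty$. So $x^t$ converges to a zero $x^\infty\in\Omega$ of $F^p$, and

$$\|x^\infty-x^t\|_\infty\le2^{1-t}K_1l\|p-\bar p\|_\infty.$$

Let $\sigma(p)$ be the $z$-component of $x^\infty$. By induction, $x_i^t$ depends only on the restriction of $p$ to $B(i,t(\rho_1+1))$. Taking $t=\lfloor r/(\rho_1+1)\rfloor$ proves (iii), after increasing $C$ and $\lambda<1$ if necessary.

For the converse, let $\kappa_0$ be a modulus of $\Sigma$. Let $x\in\Omega$ be close to $\bar x$ and let $w$ be small, both in $\ell^q$. Ampleness gives $p$ close to $\bar p$ with

$$f(p,z)=g(z)-F(x)=-v,$$

so that $z\in\Sigma(p)$. It then gives $p'$ with $f(p',z)=f(p,z)-w$ and $\|p'-p\|_q\le\mu\|w\|_q$.

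Choose $z'\in\Sigma(p')$ with $\|z'-z\|_q\le\kappa_0\mu\|w\|_q$, and put $x':=(z',-f(p',z'))$. Then $x'\in\Omega$, $\|x'-x\|_q=O(\|w\|_q)$, and

$$F(x')-F(x)-w=[g(z')-f(p',z')]-[g(z)-f(p',z)].$$

By (H3), the right side has norm at most $\|w\|_q/2$ on a small neighborhood. Repeating the correction on the remaining residual gives (P$_q$).

Finally, Theorem 3.6 gives (P$_1$), and Theorem 4.1(ii) gives (A) in the uniformly smooth case. $\square$

**Remark 5.2.** For one node, (A) says that (1.3) has only the zero solution. Thus (ii) contains Theorem 5.1 of [8] and the Lipschitzian case of Theorem 6.1 there.

In (i) one may use any $\lambda$ satisfying (3.3), with $C$ and $\delta$ depending on $\lambda$. Continuity of the selection in (iii) is not asserted.

For a family of finite systems, common constants are obtained by applying the theorem to their disjoint union, whenever that union satisfies its hypotheses.

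## 6. MONOTONE SYSTEMS AND VARIATIONAL INEQUALITIES

Let $m=n$. We conclude with network versions of the uniqueness results in [8, §7] and [5].

Two facts from [5] are needed. Let $P$ be a convex polyhedron. First, near each of its points, the graph of $N(\cdot|P)$ is a translate of the graph of $N(\cdot|P_0)$ for some polyhedral convex cone $P_0$. Second, if the inverse of $z\mapsto Az+N(z|P)$ is pseudo-Lipschitzian around a point of its graph, then it is locally single-valued there.

**Theorem 6.1.** *Let $I$ have subexponential growth, assume* (A), *and suppose that one of the following holds.*

(a) *Every $Q_i$ is monotone, and $\sum_i\langle g_i(z)-g_i(z'),z_i-z'_i\rangle\ge0$ whenever $z,z'$ are close to $\bar z$ in $\ell^\infty$ and differ at finitely many nodes.*

(b) *$I=\mathbb Z^s$, the data $g_i,Q_i,\bar z_i$ are translation invariant, $g$ is uniformly smooth, and $Q_i=N(\cdot|P)$ for a convex polyhedron $P$.*

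*Then $\Sigma$ is locally single-valued in $\ell^\infty$ around $(\bar p,\bar z)$, and the unique solutions satisfy* (1.4).

*Proof.* It suffices to establish

$$\|x-x'\|_\infty\le C'\|F(x)-F(x')\|_\infty \tag{6.1}$$

for $x,x'\in\Omega$ near $\bar x$. Indeed, two zeros of $F^p$ satisfy $\|F(x)-F(x')\|_\infty\le\varepsilon\|x-x'\|_\infty$ by (H3). They then coincide, and Theorem 5.1(i) applies.

(a) In view of (E), we need only show that $F$ is injective on $\Omega$ near $\bar x$. By truncation, the monotonicity inequality extends to differences in $\ell^2$. Let $F(x)=F(x')$.

If $x'-x\in\ell^2$, we use the argument of [4, Proposition 5.1]. Put $h:=z'-z$. For small $t>0$, (E) and (3.8) give $x^t\in\Omega$ with

$$F(x^t)=F(x)+th,\qquad \|x^t-x\|_2=O(t).$$

Monotonicity yields $\langle th,z^t-z'\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$, we get $h=0$. Hence $x=x'$.

In general, let $\tilde x$ equal $x'$ on $B(c,r)$ and $x$ elsewhere. The family $w:=F(x)-F(\tilde x)$ is supported at distances $r$ and $r+1$ from $c$, and $\|w\|_\infty\le L\|x-x'\|_\infty$. By (E) there is $x''\in\Omega$ near $\bar x$ with

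$$F(x'')=F(x),\qquad x''-x\in\ell^2,\qquad |x_c''-x_c'|\le C\lambda^r\|w\|_\infty.$$

The preceding case gives $x''=x$. Letting $r\to\infty$, we obtain $x_c=x'_c$ for every $c$.

(b) Let $P_0$ be the cone associated with the point $\bar x_i$. Consider the positively homogeneous model

$$\widehat F(x):=Az+v,\qquad x_i\in\operatorname{gph}N(\cdot|P_0).$$

At the origin it has the same adjoint equation as the given system. Let $\widehat F_r$ be this model on the torus $(\mathbb Z/(2r+1)\mathbb Z)^s$, $r\ge1$.

The disjoint union of these tori has subexponential growth. After passing to a subsequence, the roots of any of its limit networks either stay in one torus or lie in tori whose sizes tend to infinity. As in Corollary 4.2, a bounded solution of a limit adjoint equation therefore solves (4.1) on a torus or on $\mathbb Z^s$. In the first case it extends periodically to $\mathbb Z^s$. In both cases it vanishes by (A).

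Consequently the union satisfies (E). By homogeneity, this holds without restrictions on the sizes of $x$ and $w$. By [5] and homogeneity, each $\widehat F_r$ is injective. Thus any two points of the model on a torus satisfy

$$|x_c-x'_c|\le C\big(M_\lambda(\widehat F_r(x)-\widehat F_r(x'))\big)_c,$$

with $C$ and $\lambda$ independent of $r$.

Given bounded points $x,x'$ of the lattice model, restrict them to the cube of side $2r+1$ centered at $c$, and regard the cube as a torus. The maps $\widehat F_r$ and $\widehat F$ agree at all nodes whose distance from $c$ is less than $r$. Hence

$$|x_c-x'_c|\le C\|\widehat F(x)-\widehat F(x')\|_\infty+O(\lambda^r).$$

Letting $r\to\infty$ proves (6.1) for $\widehat F$. By (2.1), the map $F(\bar x+\cdot)-\widehat F$ has arbitrarily small Lipschitz constant near the origin. So (6.1) holds for $F$ with $C'=2C$. $\square$

**Remark 6.2.** Translation invariance cannot be omitted in (b). On $\mathbb Z$ take $P=\mathbb R$, with $g_i(z)=z_i$ for $i<0$ and $g_i(z)=z_{i+1}$ for $i\ge0$. Then (P$_1$) holds, and hence so does (A), but $z_0$ is arbitrary. For infinite networks, the multivalued form of Theorem 5.1 is therefore needed even for square polyhedral problems.
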